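# OSCILLATION OF THE GENERAL ITERATIVE METHOD AND INTEGRABILITY OF ITS VARIATIONAL INEQUALITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general iterative method selects a common solution of a variational inclusion and a fixed point problem through a variational inequality for $B-\gamma f$, where $B$ is self-adjoint and strongly positive and $f$ is a contraction. We prove a dichotomy for each individual operator $B-\gamma f$. In dimension at least three, the iterates have finite quadratic variation for every problem if and only if the variational inequality is the optimality condition of a single objective function on all closed convex sets. Otherwise there are $p>2$ and a problem on which the iterates make at least $\varepsilon^{-p}$ jumps of length at least $\varepsilon$, for all small $\varepsilon$. Up to factors depending on the condition number, the excess of the worst exponent over $2$ equals a quantity that measures the failure of Frobenius' integrability condition. In the plane the quadratic variation is always finite. The upper bounds, and hence the equivalence, assume constant resolvent and relaxation parameters, with nonincreasing weights in the implicit scheme and weights $\alpha_1n^{-\sigma}$, $0<\sigma<1$, in the explicit scheme.

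*Mathematics Subject Classification:* 47H05, 47H09, 47J20, 47J25.

*Keywords:* General iterative method, variational inclusion, strictly pseudo-contractive mapping, quadratic variation, Frobenius condition.

## 1. Introduction

Let $H$ be a real Hilbert space of dimension at least two, and fix $\alpha>0$ and $\zeta\in[0,1)$. By a *problem* we mean a triple $(A,M,S)$ in which $A:H\to H$ is $\alpha$-inverse-strongly monotone, $M:H\to2^H$ is maximal monotone, $S:H\to H$ is $\zeta$-strictly pseudo-contractive, and
$$\Omega=\{x\in H:\ 0\in Ax+Mx,\ Sx=x\}\neq\emptyset .$$
Let $f$ be a contraction on $H$ with coefficient $\beta\in(0,1)$. Let $B$ be a bounded self-adjoint operator with $\langle Bx,x\rangle\ge\bar\gamma\|x\|^2$, where $\bar\gamma>0$, and let $0<\gamma<\bar\gamma/\beta$. Put
$$G=B-\gamma f,\qquad \mu=\bar\gamma-\gamma\beta,\qquad L=\|B\|+\gamma\beta,\qquad\kappa=L/\mu .$$
Then $G$ is $\mu$-strongly monotone and $L$-Lipschitz.

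Building on Marino and Xu [13], Liu [12] studied the implicit and explicit schemes
$$x_n=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_nx_n, \tag{1.1}$$
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)T_nx_n, \tag{1.2}$$
where $T_n=(\beta_nI+(1-\beta_n)S)(I+\lambda_nM)^{-1}(I-\lambda_nA)$. Under suitable conditions on the parameters, both converge strongly to the unique $q\in\Omega$ with
$$\langle Gq,y-q\rangle\ge0,\quad\forall y\in\Omega. \tag{1.3}$$

Three cases of (1.3) should be distinguished.

(1) If $B=I$ and $f$ is constant, then $q$ is a metric projection onto $\Omega$.

(2) If $\gamma f=\nabla h$, then $q$ minimizes $\frac12\langle Bx,x\rangle-h(x)$ over $\Omega$; see [13].

(3) For a general contraction there may be no objective function at all.

The convergence theorems do not separate these cases. We show that the existence of an objective function can be read off from the way the iterates converge.

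Effective rates of convergence are unavailable for such schemes in general [14]. One can still count oscillations. For a sequence $x=\{x_n\}$, let $\mathcal N_\varepsilon(x)$ be the supremum of all $m$ for which there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_m<j_m$ with $\|x_{j_l}-x_{i_l}\|\ge\varepsilon$ for each $l$. The quadratic variation of $x$ is measured by
$$V_2(x)=\sup_{n_1<n_2<\cdots}\Big(\sum_l\|x_{n_{l+1}}-x_{n_l}\|^2\Big)^{1/2}.$$
Thus $\mathcal N_\varepsilon(x)\le V_2(x)^2\varepsilon^{-2}$.

Jones, Ostrovskii and Rosenblatt [8] bounded $V_2$ for linear ergodic averages in Hilbert spaces, and Avigad and Rute [2] treated uniformly convex spaces. For nonlinear schemes of viscosity type, Körnlein [10] and Kohlenbach and Pinto [9] obtained rates of metastability. Feischl [5] and Feischl and Niederkofler [6] proved sublinear bounds for sums of squared increments of nested Galerkin approximations. These estimates are uniform over classes of operators. We ask instead which individual operators $G$ obey the quadratic law $\mathcal N_\varepsilon=O(\varepsilon^{-2})$.

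The answer depends on a number $\tau(G)\in[0,\kappa]$, which we call the *twist*. It measures the asymmetry of the derivative of $G$ on the hyperplanes orthogonal to $G$. Suppose that $\lambda_n$ and $\beta_n$ are constant, and that $\alpha_n$ is nonincreasing in (1.1), or equals $\alpha_1n^{-\sigma}$ with $0<\sigma<1$ in (1.2). Let $p(G)$ be the infimum of all $p>0$ such that $\mathcal N_\varepsilon(x)=O(\varepsilon^{-p})$ for every problem. Theorems 3.1 and 3.2 give
$$2+c_0\min\{\tau(G),1\}\ \le\ p(G)\ \le\ \min\{2+64\kappa^2\tau(G),\ \dim H+1\}, \tag{1.4}$$
where $c_0>0$ is an absolute constant. For $\dim H\ge3$, Theorem 3.3 shows that $p(G)=2$ exactly when (1.3) is the optimality condition of an objective function that does not depend on $\Omega$. In that case $V_2$ is bounded uniformly in $A,M,S$. No differentiability of $f$ is assumed. In particular, every affine contraction of $\mathbb R^3$ with nonsymmetric linear part violates the quadratic law, while no contraction of $\mathbb R^2$ does.

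Two ideas come from other subjects. The relation between integrability, absence of cycles and objective functions is classical in consumer theory; see Debreu [4] and Hurwicz and Richter [7]. Our lower bound is modelled on vertical curves in the Heisenberg group, studied by Kozhevnikov [11] and by Antonelli and Young [1], who constructed such curves of Hausdorff dimension greater than two. We need a quantitative curve of this kind, and we must transplant it into an arbitrary nonintegrable Lipschitz field.

## 2. Preliminaries

The letters $C,c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $\mu,L$ and, for the explicit scheme, on $\alpha_1,\sigma$.

**Definition 2.1.** The parameters are *admissible* for (1.1) if

- $\alpha_n\in(0,1)$, $\alpha_n\|B\|\le1$ and $\alpha_n\to0$;
- $\{\lambda_n\}$ lies in a compact subinterval of $(0,2\alpha)$;
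- $\zeta\le\beta_n\le\bar\beta<1$ and $\beta_n\to\bar\beta$.

For (1.2) we also require that $\sum\alpha_n=\infty$ and that all three sequences have bounded variation. Admissible parameters are *standard* if $\lambda_n,\beta_n$ are constant and $\alpha_n$ is nonincreasing in (1.1), or equals $\alpha_1n^{-\sigma}$ with $0<\sigma<1$ in (1.2).

Let $E$ be a finite-dimensional affine subspace of $H$ with direction space $E_0$. Put $G_E=P_{E_0}G|_E$, where $P$ denotes metric projection. This mapping is again $\mu$-strongly monotone and $L$-Lipschitz, so it is differentiable almost everywhere.

**Definition 2.2.** The *twist* $\tau(G)$ is the least $\tau\ge0$ such that, for every such $E$ and almost every $x\in E$, the derivative $J=G_E'(x)$ satisfies
$$|\langle Jv,w\rangle-\langle Jw,v\rangle|\le\tau\big(\langle Jv,v\rangle+\langle Jw,w\rangle\big),\quad\forall v,w\in E_0\cap(Gx)^\perp. \tag{2.1}$$

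Clearly $\tau(G)\le\kappa$. The equality $\tau(G)=0$ is Frobenius' condition for the differential form $\langle Gx,dx\rangle$. It always holds when $\dim H=2$.

**Definition 2.3.** Put $D(x,y)=\langle Gx,y-x\rangle$. A finite or infinite sequence $\{y_i\}$ is a *chain* if $D(y_i,y_j)\ge0$ whenever $i<j$. Its *size* is $\sup_i\|Gy_i\|$.

Subsequences of chains are chains. A sequence in $E$ is a chain for $G$ if and only if it is one for $G_E$. We shall often use
$$\mathcal N_\varepsilon(x+y)\le\mathcal N_{\varepsilon/2}(x)+\mathcal N_{\varepsilon/2}(y). \tag{2.2}$$

**Lemma 2.4.** ([12, Section 3]) *For admissible parameters and every problem, each $T_n$ is nonexpansive and fixes the points of $\Omega$. The sequences (1.1) and (1.2) converge strongly to the solution of (1.3).*

**Lemma 2.5.** *Put $\Delta(x,y)=\|x-y\|+|D(x,y)|^{1/2}$. If $\Delta(x,x')\le\delta$ and $\Delta(y,y')\le\delta$, then*
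$$|D(x',y')-D(x,y)|\le C\delta(\|x-y\|+\delta).$$

*Proof.* The difference equals
$$D(y,y')-D(x,x')+\langle Gx-Gy,y'-y\rangle+\langle Gx'-Gx,y'-x'\rangle,$$
and each term has the required bound. □

The next two lemmas reduce our question to one about chains. Put $R=\|Gq\|$ for (1.1) and $R=\|Gq\|+\|x_1-q\|$ for (1.2).

**Lemma 2.6.** *For standard parameters and every problem, $\|x_n-q\|\le CR$, and $x_n=y_n+e_n$, where $\{y_n\}$ is a chain of size at most $CR$ and $V_2(e)\le CR$.*

*Proof.* Write $T=T_n$ and $U_t=t\gamma f+(I-tB)T$. For $0<t\le\|B\|^{-1}$, the mapping $U_t$ is a contraction with coefficient $1-\mu t$, and $U_tq=q-tGq$. Hence, in both schemes,
$$\|x_n-q\|\le CR,\qquad\|U_tx_n-U_{t'}x_n\|\le CR|t-t'|. \tag{2.3}$$

Let $w_t$ be the zero of the strongly monotone Lipschitz mapping $I-T+tG$. Since $I-T$ is monotone, $D(w_t,q)\ge0$. So $\mu\|w_t-q\|\le\|Gq\|$ and $\|Gw_t\|\le CR$. For $t>t'$, monotonicity gives $\langle tGw_t-t'Gw_{t'},w_{t'}-w_t\rangle\ge0$, and therefore
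$$(t-t')D(w_t,w_{t'})\ge t'\mu\|w_t-w_{t'}\|^2 .$$
It follows that $y_n=w_{\alpha_n}$ is a chain. Subdividing $[t',t]$, we also get $\|w_t-w_{t'}\|\le CR\log(t/t')$. A direct computation gives
$$U_tw_t=w_t-t^2BGw_t. \tag{2.4}$$

We claim that, for some $\nu>0$ and all $m<n$,
$$\|e_n\|\le CR\alpha_n^\nu,\qquad\|x_m-x_n\|\le CR\log(\alpha_m/\alpha_n). \tag{2.5}$$
For (1.1), formula (2.4) gives $\mu\alpha_n\|e_n\|\le CR\alpha_n^2$, and (2.3) gives $\mu\alpha_m\|x_m-x_n\|\le CR(\alpha_m-\alpha_n)$. This proves (2.5) with $\nu=1$.

For (1.2), put $d_n=\|x_{n+1}-x_n\|$. Then
$$d_{n+1}\le(1-\mu\alpha_{n+1})d_n+CRn^{-\sigma-1},\qquad \|e_{n+1}\|\le(1-\mu\alpha_n)\|e_n\|+CR(n^{-2\sigma}+n^{-1}).$$
If nonnegative numbers satisfy $a_{n+1}\le(1-cn^{-\sigma})a_n+bn^{-\sigma-s}$ with $s>0$, then $a_n\le C(a_1+b)n^{-s}$ (cf. [3]). This follows by induction, because $(1-\frac c2n^{-\sigma})n^{-s}\le(n+1)^{-s}$ for large $n$. Thus $d_n\le CR/n$ and $\|e_n\|\le CRn^{-\min\{\sigma,1-\sigma\}}$, which gives (2.5).

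From (2.5) and the bound for $\|w_t-w_{t'}\|$, we obtain
$$\|e_m-e_n\|^2\le CR^2\alpha_m^\nu\min\{1,\log(\alpha_m/\alpha_n)\}\le CR^2(\alpha_m^\nu-\alpha_n^\nu).$$
The last expression telescopes, so $V_2(e)\le CR$. □

**Lemma 2.7.** *Fix either scheme, admissible parameters and, for (1.2), a starting point. For every bounded chain $\{y_k\}_{k\ge1}$ there is a problem with $M=0$, $S=I$ and $A$ the gradient of a convex function, such that $\|x_{n_k}-y_k\|\le2^{-k}$ for some $n_1<n_2<\cdots$.*

*Proof.* Let $\Omega_k$ be the closed convex hull of $\{y_j:j\ge k\}$. Then $y_k$ solves (1.3) on $\Omega_k$. By weak compactness there is $z\in\bigcap_k\Omega_k$. For $c_j>0$ with $\sum c_j\le1/\alpha$, put
$$A_k=\sum_{j\le k}c_j(I-P_{\Omega_j}),\qquad A=\sum_{j\ge1}c_j(I-P_{\Omega_j}).$$
Each $I-P_{\Omega_j}$ is firmly nonexpansive and vanishes at $z$. Hence $A_k$ and $A$ are $\alpha$-inverse-strongly monotone, with zero sets $\Omega_k$ and $\bigcap_k\Omega_k$. Moreover, $A$ is the gradient of $\frac12\sum c_j\operatorname{dist}(\cdot,\Omega_j)^2$.

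Let $x_n^{(k)}$ and $x_n$ be the iterates for $(A_k,0,I)$ and $(A,0,I)$. As in (2.3), they lie in a ball about $z$ that does not depend on the $c_j$. We also have $\|Ax-A_kx\|\le\|x-z\|\sum_{j>k}c_j$. The contraction property of each step therefore gives
$$\|x_n-x_n^{(k)}\|\le C_n\sum_{j>k}c_j,$$
with $C_n$ independent of $k$ and of the $c_j$.

Suppose $c_1,\dots,c_k$ have been chosen. By Lemma 2.4, there is $n_k>n_{k-1}$ with $\|x_{n_k}^{(k)}-y_k\|\le2^{-k-1}$. We then require $c_j\le2^{-j-1}/C_{n_k}$ for all $j>k$, in addition to $c_j\le 2^{-j}/\alpha$. Each $c_j$ is subject to finitely many requirements, so the induction can be continued. □

When discussing chains alone, we may translate the zero of $G$ to the origin. Then $D(x,y)\ge0$ implies
$$\mu\|x\|^2\le\langle Gx,x\rangle\le\langle Gx,y\rangle,\qquad\|x\|\le\kappa\|y\|. \tag{2.6}$$

The following rough estimate is of the type proved in [5, 6]. We use it for large twist and for localization.

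**Lemma 2.8.** *Every chain of size at most $R$ satisfies $\mathcal N_\varepsilon\le C(R/\varepsilon)^{8\kappa}$.*

*Proof.* Put $a=1/(4\kappa)$. It suffices to show that every such chain $y_0,\dots,y_n$ satisfies
$$\sum_{i=1}^n\|y_i-y_{i-1}\|^2\le Cn^{1-a}R^2, \tag{2.7}$$
and to apply this to the endpoints of the jumps.

Let $X(t)=y_i-y_n$ on $[i,i+1)$ for $0\le i<n$, and $X(t)=0$ elsewhere. The chain condition gives $\|X\|\le R/\mu$. Put $Y(t)=G(y_n+X(t))-Gy_n$ and
$$\mathcal I=\int_0^\infty h^{-1-a}\int_{\mathbb R}\langle Gy_n+Y(s),X(s+h)-X(s)\rangle\,ds\,dh .$$
The integral converges absolutely. The inner product is nonnegative for $s\ge0$ and equals $\langle Gy_n,X(s+h)\rangle$ for $s<0$. Hence
$$\mathcal I\ge-\frac{R^2}{\mu a}\int_0^nt^{-a}dt=-Cn^{1-a}R^2 .$$

The constant vector $Gy_n$ contributes nothing to the integral over all $s$. By Plancherel's theorem,
$$\mathcal I=-\frac{\Gamma(1-a)}a\operatorname{Re}\int_{\mathbb R}|\omega|^ae^{-\mathrm i(\pi a/2)\operatorname{sgn}\omega}\langle\hat X,\hat Y\rangle\,d\omega .$$
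The form $[X,Y]=\operatorname{Re}\int|\omega|^a\langle\hat X,\hat Y\rangle d\omega$ is a positive multiple of
$$\iint\frac{\langle X(t)-X(s),Y(t)-Y(s)\rangle}{|t-s|^{1+a}}\,ds\,dt .$$
So $[X,Y]\ge\mu[X,X]$, $[Y,Y]\le L^2[X,X]$ and $[X,X]\ge c\sum\|y_i-y_{i-1}\|^2$. By the Cauchy–Schwarz inequality,
$$\mathcal I\le-c\Big(\mu\cos\frac{\pi a}2-L\sin\frac{\pi a}2\Big)[X,X].$$
The factor in parentheses is at least $\mu(\cos\frac\pi8-\frac\pi8)>0$, and (2.7) follows. □

Next we construct an objective function when the twist vanishes. The method is classical (cf. [4], and [15] for Lipschitz distributions). We give the proof because we need constants independent of the dimension.

**Lemma 2.9.** *Suppose $\tau(G)=0$ and $G0=0$. Let $\mathcal U=H\setminus\{0\}$ if $\dim H\ge3$. If $\dim H=2$, let $\mathcal U$ be an open half-plane with $0$ on its boundary. There is a function $\Phi$ on $\mathcal U\cup\{0\}$ such that $0\le\Phi(x)\le C\|x\|^2$ and*
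$$D(x,y)\ge0\ \Longrightarrow\ \Phi(y)-\Phi(x)\ge c\|y-x\|^2. \tag{2.8}$$

*Proof.* For $s\in\mathbb R$ and $u\in\mathcal U$, put
$$Q(s,u)=-\frac{G(e^su)}{\langle G(e^su),u\rangle}.$$
This mapping is locally Lipschitz. It satisfies $\|Q\|\le\kappa/\|u\|$, and its Lipschitz constant in $s$ is at most $2\kappa^2/\|u\|$. Let $u(t)$, $0\le t\le1$, be a piecewise smooth path in $\mathcal U$ with finite-dimensional span. Then
$$\dot s=\langle Q(s,u),\dot u\rangle \tag{2.9}$$
has a unique solution on $[0,1]$ for each $s(0)$.

We first show that $s(1)$ depends only on $s(0)$, $u(0)$ and $u(1)$. Two paths with the same endpoints lie in a finite-dimensional subspace $E$ for which $E\cap\mathcal U$ is simply connected. After reparametrization, they are joined there by a smooth homotopy $u(t,r)$ with fixed endpoints.

In orthonormal coordinates on $E$, the form $ds-\sum Q_i\,du_i$ is a positive multiple of the pullback of $\langle Gx,dx\rangle$ under $x=e^su$. Since $\tau(G)=0$, its exterior derivative vanishes on its kernel almost everywhere. That is,
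$$\Gamma_{ij}:=\partial_iQ_j-\partial_jQ_i+Q_i\partial_sQ_j-Q_j\partial_sQ_i=0\quad\text{a.e.}$$
Let a superscript $\delta$ denote mollification at scale $\delta$, and let $\tilde\Gamma_{ij}$ be the same expression formed from $Q^\delta$. Since $Q$ is locally Lipschitz, $Q_i^\delta\partial_sQ_j^\delta-(Q_i\partial_sQ_j)^\delta=O(\delta)$ on compact sets. Hence $\tilde\Gamma_{ij}=O(\delta)$ there.

Solve (2.9) with $Q^\delta$ along $u(\cdot,r)$, and put $z=\partial_rs-\langle Q^\delta,\partial_ru\rangle$. Then $z(0,r)=0$ and
$$\partial_tz=\langle\partial_sQ^\delta,\partial_tu\rangle z+\sum_{i,j}\tilde\Gamma_{ij}\,\partial_ru_i\,\partial_tu_j .$$
Gronwall's inequality gives $\partial_rs(1,r)=z(1,r)=O(\delta)$. Letting $\delta\to0$ proves the assertion.

Fix a unit vector $u_0\in\mathcal U$. Let $\phi(x)$ be the value $s(1)$ for a path from $x$ to $u_0$ with $s(0)=0$. Along radial paths, $e^su$ is constant. It follows that $\phi(e^{s(t)}u(t))$ is constant along every solution of (2.9). Join $x/\|x\|$ to $u_0$ by an arc of the unit sphere of length at most $\pi$. The bounds for $Q$ give, with $\Lambda=e^{2\pi\kappa^2}$,
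$$|\phi(x)-\log\|x\||\le\pi\kappa,\qquad\Lambda^{-1}t\le\phi(e^tx)-\phi(x)\le\Lambda t\quad(t\ge0). \tag{2.10}$$
Put $\Phi=e^{2\phi}$ and $\Phi(0)=0$. Then $c\|x\|^2\le\Phi(x)\le C\|x\|^2$.

Let $D(x,y)\ge0$, $x\ne y$ and $u(t)=x+t(y-x)$. Then $\langle Gu,\dot u\rangle\ge\mu t\|y-x\|^2$, so $u(t)\in\mathcal U$ for $t>0$. Solving (2.9) from time $t$ with initial value $0$, we have
$$\phi(u(t))=\phi\big(e^{s(h)}u(t+h)\big),\qquad s(h)=-h\frac{\langle Gu,\dot u\rangle}{\langle Gu,u\rangle}+o(h).$$
By (2.10), $\phi\circ u$ is locally Lipschitz on $(0,1]$, and almost everywhere
$$\frac d{dt}\Phi(u)\ge\frac{2\Phi(u)}{\Lambda}\cdot\frac{\langle Gu,\dot u\rangle}{L\|u\|^2}\ge ct\|y-x\|^2 .$$
Since $\Phi\circ u$ is continuous at $0$, integration gives (2.8). □

The last lemma provides the model for the lower bound. For $\xi,\eta\in\mathbb C$, put
$$b_\tau(\xi,\eta)=\operatorname{Re}(\bar\xi\eta)+\tau\operatorname{Im}(\bar\xi\eta).$$

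**Lemma 2.10.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $\tau>0$ and $1/\theta=2+c_0\min\{\tau,1\}$. For every $N$ there are $\xi_1,\dots,\xi_N\in\mathbb C$ and $h_1,\dots,h_N\in\mathbb R$, bounded by a constant $C$ depending only on $\tau$, such that for $i<j$ and $\ell_{ij}=((j-i)/N)^\theta$,*
$$|\xi_j-\xi_i|\le C\ell_{ij},\qquad h_j-h_i+b_\tau(\xi_i,\xi_j-\xi_i)\ge\ell_{ij}^2. \tag{2.11}$$

*Proof.* We have $\frac13\le\theta<\frac12$, and all $O$-constants in this proof are absolute. Put $\nu=1-2\theta$, choose $K$ with $2^K\ge N$, and define
$$e_k(t)=e^{\mathrm i2^kt},\qquad\xi(t)=\sum_{k=0}^K2^{-k\theta}e_k(t),\qquad h(t)=\tau t\sum_{k=-\infty}^K2^{k\nu}-\int_0^tb_\tau(\xi,\dot\xi)\,dr .$$
Let $l=t-s\in[2^{-K},1]$ and $\mathcal D=h(t)-h(s)+b_\tau(\xi(s),\xi(t)-\xi(s))$. Then
$$\mathcal D=\tau l\sum_{k\le K}2^{k\nu}-\frac12|\xi(t)-\xi(s)|^2-\tau\sum_{j,k=0}^K2^{-(j+k)\theta}\operatorname{Im}I_{jk},$$
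where
$$I_{jk}=\int_s^t\overline{(e_j(r)-e_j(s))}\,\dot e_k(r)\,dr .$$
Put $m_k=\min\{1,2^kl\}$. Then $\sum_k2^{-k\theta}m_k=O(l^\theta)$, and so $|\xi(t)-\xi(s)|=O(l^\theta)$.

Let $j>k$. If $2^jl\le1$, then $|I_{jk}|\le m_jm_k$. Otherwise direct integration gives
$$|I_{jk}|\le4\cdot2^{k-j}+2m_k\le6m_jm_k .$$
Integration by parts then gives $|I_{kj}|\le10m_jm_k$. Since $\operatorname{Im}I_{kk}=2^kl-\sin2^kl$, we obtain
$$\mathcal D=\tau\Big(l\sum_{k<0}2^{k\nu}+\sum_{k=0}^K2^{-2k\theta}\sin2^kl\Big)+O\big((1+\tau)l^{2\theta}\big).$$

Let $k_0=\lfloor\log_2(1/l)\rfloor$. The terms with $k>k_0$ in the parentheses sum to $O(l^{2\theta})$. The others sum to between one half of and the whole of
$$l\sum_{k\le k_0}2^{k\nu}=\frac{l\,2^{k_0\nu}}{1-2^{-\nu}}\in\Big[\frac{l^{2\theta}}{2\nu},\frac{2l^{2\theta}}\nu\Big].$$
Thus, for an absolute constant $C_1$,
$$\Big(\frac\tau{4\nu}-C_1(1+\tau)\Big)l^{2\theta}\le\mathcal D\le\Big(\frac{2\tau}\nu+C_1(1+\tau)\Big)l^{2\theta}.$$
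Since $\nu\le\frac{c_0}2\min\{\tau,1\}$, we have $\tau/(4\nu)\ge(1+\tau)/(4c_0)$. The choice $c_0=1/(4C_1+4)$ gives $\mathcal D\ge l^{2\theta}$.

Take $\xi_i=\xi(i/N)$ and $h_i=h(i/N)$. Then (2.11) holds. The two-sided estimate with $s=0$ bounds $h_i$ independently of $N$. □

## 3. Main Results

We keep the assumptions of Section 1. In particular, $\dim H\ge2$ and $B$ is self-adjoint. The number $R$ is the one defined before Lemma 2.6.

**Theorem 3.1.** *Let $x=\{x_n\}$ be generated by (1.1) or (1.2) with standard parameters, and let $\tau=\tau(G)$. For every problem and every $\varepsilon>0$:*

(i) *if $\tau=0$, then $V_2(x)\le CR$;*

(ii) $\mathcal N_\varepsilon(x)\le C(R/\varepsilon)^{2+64\kappa^2\tau}$;

(iii) *if $\dim H=d<\infty$, then $\mathcal N_\varepsilon(x)\le C(R/\varepsilon)^{d+1}$.*

*The constant may also depend on $\tau$ in* (ii) *and on $d$ in* (iii). *It does not depend on $A,M,S$.*

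*Proof.* There are no jumps when $\varepsilon>CR$, so an exponent in such a bound may always be increased. By Lemma 2.6 and (2.2), it suffices to prove the three estimates for a finite chain of size at most $R$. Assume $G0=0$, so that the chain lies in the ball of radius $R/\mu$ about $0$. By (2.6), zero terms can occur only at its beginning.

(i) If $\dim H=2$, let $y$ be the first nonzero term. By (2.6), all nonzero terms lie in the half-plane $\{u:\langle Gy,u\rangle>0\}$. So Lemma 2.9 applies in every dimension. Summing (2.8) along a subsequence proves (i).

(ii) The case $\tau=0$ follows from (i). If $\kappa\tau>1/8$, then $8\kappa\le64\kappa^2\tau$ and Lemma 2.8 applies. Suppose that $0<\kappa\tau\le1/8$. We prove the bound with exponent $p=2+16\kappa\tau$. Replacing $G$ by $G_E$, where $E$ is the span of the chain, we may assume that $H$ is finite-dimensional.

First, we prove a local estimate. Define
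$$W(x,y)=\int_0^1\langle G(x+t(y-x)),y-x\rangle\,dt\ \ge\ D(x,y)+\frac\mu2\|y-x\|^2 .$$
Let $\mathcal B$ be the closed ball with centre $\bar x\ne0$ and radius $\eta\|\bar x\|$, where $0<\eta\le\frac12$. For a chain $x,y,z$ in $\mathcal B$, put $v=y-x$, $w=z-y$ and $\Theta=W(x,y)+W(y,z)$. For $u$ in the triangle $xyz$,
$$\|v\|^2+\|w\|^2\le\frac{2\Theta}\mu,\qquad|\langle Gu,v\rangle|+|\langle Gu,w\rangle|\le C\Theta,\qquad\|Gu\|\ge\frac\mu2\|\bar x\| .$$
Split $v$ and $w$ into components parallel and orthogonal to $Gu$. By (2.1), for almost every $u\in H$ and $J=G'(u)$,
$$|\langle Jv,w\rangle-\langle Jw,v\rangle|\le\tau L(\|v\|^2+\|w\|^2)+2L\,\frac{|\langle Gu,v\rangle|\,\|w\|+|\langle Gu,w\rangle|\,\|v\|}{\|Gu\|}.$$
The right side is continuous in $u\neq0$ and is at most $(2\kappa\tau+C\eta)\Theta$ on the triangle. Apply Stokes' theorem to mollifications of $G$ on $\{x+sv+tw:0\le t\le s\le1\}$ and pass to the limit. This gives
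$$|\Theta-W(x,z)|\le(\kappa\tau+C\eta)\Theta .$$
Fix $\eta$ with $C\eta\le\kappa\tau$, and put $b=4\kappa\tau\le\frac12$. Then
$$W(x,y)+W(y,z)\le(1-2\kappa\tau)^{-1}W(x,z)\le2^bW(x,z).$$
By induction, every chain $z_0,\dots,z_{2^k}$ in $\mathcal B$ satisfies
$$\sum_iW(z_{i-1},z_i)\le2^{kb}W(z_0,z_{2^k})\le C2^{kb}\|\bar x\|^2 .$$
Apply this to the endpoints of $m$ jumps, repeating the last point as needed, with $2^k\le4m$. We get $m\varepsilon^2\le Cm^b\|\bar x\|^2$. Since $2/(1-b)\le p$, chains in $\mathcal B$ satisfy
$$\mathcal N_\varepsilon\le C(\|\bar x\|/\varepsilon)^p. \tag{3.1}$$

Next, we treat the whole chain. Discard its zero terms, losing at most one jump. Divide the rest into consecutive blocks: a block begins at a term $\bar x$, its *leader*, and continues as long as the terms stay within $\eta\|\bar x\|$ of $\bar x$.

For every $\varrho>0$, at most $C$ leaders have norm in $(\varrho/2,\varrho]$. Indeed, by (2.6), the chain up to the last such leader has size at most $L\kappa\varrho$. It makes a jump of length at least $\eta\varrho/2$ from each earlier such leader to the next leader. Lemma 2.8 bounds the number of these jumps.

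At most one jump ends in a given block and begins outside it. By (2.6), a jump of length at least $\varepsilon$ can end in the block of $\bar x$ only if $\varepsilon\le2(1+\kappa)\|\bar x\|$. Together with (3.1), this shows that at most $C(\|\bar x\|/\varepsilon)^p$ jumps end in that block. Summing over dyadic ranges of $\|\bar x\|\le R/\mu$ proves (ii).

(iii) Let $\varepsilon\le2R/\mu$. Suppose one jump goes from $x$ to $y$ and a later jump begins at $z$. Then
$$D(x,z)=D(x,y)+D(y,z)+\langle Gx-Gy,z-y\rangle\ge\mu\|x-y\|^2-L\|x-y\|\,\|x-z\|. \tag{3.2}$$
If the sets $\{u:\Delta(x,u)\le c\varepsilon\}$ and $\{u:\Delta(z,u)\le c\varepsilon\}$ meet, then $\|x-z\|\le2c\varepsilon$, and Lemma 2.5 gives $D(x,z)\le Cc^2\varepsilon^2$. For small $c$ this contradicts (3.2).

So the sets attached to the initial points of the jumps are disjoint. Each has volume at least a constant times $\varepsilon^{d+1}/R$, and all lie in a ball of radius $CR$. Comparing volumes proves (iii). □

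**Theorem 3.2.** *Let $0<p<2+c_0\min\{\tau(G),1\}$. Fix either scheme, any admissible parameters and, for (1.2), any starting point. There is a problem with $M=0$, $S=I$ and $A$ the gradient of a convex function, such that*
$$\lim_{\varepsilon\to0}\varepsilon^p\,\mathcal N_\varepsilon(x)=\infty .$$

*Proof.* The errors $x_{n_k}-y_k$ in Lemma 2.7 make only $O(\log(1/\varepsilon))$ jumps. By (2.2), it suffices to construct a bounded chain with $\varepsilon^p\mathcal N_\varepsilon\to\infty$.

*Step 1. Choice of a point and a plane.* Suppose first that $\tau(G)>0$. Choose $\tau_0\in(0,\tau(G))$ with $p<2+c_0\min\{\tau_0,1\}$. There is an affine subspace $E$, of finite dimension $d$, in which (2.1) with $\tau_0$ fails on a set of positive measure. From now on, write $G$ for $G_E$.

By the theorems of Lusin and Egorov, this set contains a compact set $Z$ of positive measure on which $G\ne0$, the restriction of $G'$ is continuous, and $G$ is uniformly differentiable. Let $\bar x\in Z$ be a density point of $Z$, and put $g=G\bar x$ and $J=G'(\bar x)$.

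Two vectors violating (2.1) at $\bar x$ span a plane orthogonal to $g$. Choose a suitably oriented basis of this plane that is orthonormal for the symmetric part of $J$. It identifies the plane with $\mathbb C$ in such a way that
$$\langle J\xi,\eta\rangle=b_\tau(\xi,\eta)\quad\text{for some }\tau>\tau_0. \tag{3.3}$$
Take $\theta,\xi_i,h_i$ from Lemma 2.10, and regard the $\xi_i$ as vectors in this plane.

If $\tau(G)=0$, let $E$ be any plane, and choose $Z$ and $\bar x$ with the same regularity properties. Put $\theta=\frac12$, $\xi_i=0$ and $h_i=i/N$.

In both cases $\theta p<1$, the $\xi_i$ are orthogonal to $g$, and
$$\|\xi_j-\xi_i\|\le C\ell_{ij},\qquad h_j-h_i+\langle J\xi_i,\xi_j-\xi_i\rangle\ge\ell_{ij}^2\qquad(i<j). \tag{3.4}$$
In the rest of the proof, constants may depend on $G$, $\bar x$ and the chosen plane. They do not depend on $N$ or on the numbers $c_1,r,\varrho,\delta$ introduced below.

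*Step 2. A family of Cantor sets.* Put $r=c_1N^{-\theta}$, where $c_1\le\frac12$ is a small constant determined in Step 3. Take $N\ge2$ so large that
$$Nr^p>1. \tag{3.5}$$
Let $\mathcal B_1,\mathcal B_2$ be the balls in $E$ about $\bar x$ with radii $\varrho,2\varrho$. Choose $\varrho\le r^2$ so small that $\langle Gx,g\rangle\ge\frac12\|g\|^2$ on $\mathcal B_2$, that $|\mathcal B_2\setminus Z|\le2^{-d-1}|\mathcal B_1|$, and that
$$\|Gy-Gz-J(y-z)\|\le r^2\|y-z\|,\quad\forall z\in Z\cap\mathcal B_2,\ y\in\mathcal B_2. \tag{3.6}$$
For $0<\delta\le\varrho$, put $\delta_k=\delta r^k$ and define on $\mathcal B_2$
$$\Psi_{k,i}(x)=x+\delta_k\xi_i+\frac{\delta_k^2h_i-\delta_k\langle Gx,\xi_i\rangle}{\langle Gx,g\rangle}\,g .$$
Since $|\langle Gx,\xi_i\rangle|\le C\varrho$ on $\mathcal B_2$, we have
$$D(x,\Psi_{k,i}x)=\delta_k^2h_i,\qquad\|\Psi_{k,i}x-x-\delta_k\xi_i\|\le Cr^2\delta_k,\qquad\operatorname{Lip}(\Psi_{k,i}-I)\le C\delta_k. \tag{3.7}$$

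For $z\in\mathcal B_1$ and a word $\mathbf i=(i_0,i_1,\dots)$ with letters in $\{1,\dots,N\}$, let $z^0=z$ and $z^{k+1}=\Psi_{k,i_k}(z^k)$. Note that $\sum\delta_k\le2\delta$. By (3.7), we can fix $\delta$ so small that these points stay in $\mathcal B_2$, converge to a point $z_{\mathbf i}\in\mathcal B_2$, and satisfy
$$\|z_{\mathbf i}-\tilde z_{\mathbf i}\|\ge\tfrac12\|z-\tilde z\|,\quad\forall z,\tilde z\in\mathcal B_1 .$$
For every word, it follows that
$$|\{z\in\mathcal B_1:z_{\mathbf i}\notin Z\}|\le2^d|\mathcal B_2\setminus Z|\le\tfrac12|\mathcal B_1| .$$
Give the words the uniform product measure. The point $z_{\mathbf i}$ depends continuously on $(z,\mathbf i)$. By Fubini's theorem, we can fix $z$ so that
$$\mathcal Y=\{\mathbf i:z_{\mathbf i}\in Z\}$$
has measure at least $\frac12$.

*Step 3. The order of the points.* A *cylinder of level $K$* is a set of words with prescribed letters $i_0,\dots,i_{K-1}$. Disjoint cylinders are ordered lexicographically. For each cylinder of level $K$ that meets $\mathcal Y$, choose a word $\mathbf i\in\mathcal Y$ in it and a unit vector $v\in E_0$ orthogonal to $Gz_{\mathbf i}$. Associate with the cylinder the ordered pair
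$$z_{\mathbf i},\qquad z_{\mathbf i}+\delta_Kv .$$
These points are at distance $\delta_K$, and $D(z_{\mathbf i},z_{\mathbf i}+\delta_Kv)=0$.

Either point $y$ of the pair satisfies
$$\Delta(z^k,y)\le C\delta_k\qquad(0\le k\le K). \tag{3.8}$$
Indeed, $\|z^l-z^k\|\le C\delta_k$ for $l\ge k$, and (3.7) gives
$$D(z^k,z_{\mathbf i})=\sum_{l\ge k}\big(D(z^l,z^{l+1})+\langle Gz^k-Gz^l,z^{l+1}-z^l\rangle\big)=O(\delta_k^2).$$
Passing to the second point adds $\delta_K\langle Gz^k-Gz_{\mathbf i},v\rangle=O(\delta_k^2)$.

Now let $y,y'$ be points associated with two disjoint cylinders, the first preceding the second. We claim that $D(y,y')\ge0$. The chosen words $\mathbf i,\mathbf j$ first differ at a position $k$ smaller than both levels, with letters $i<j$. Let $u$ be their common point $z^k$, and put
$$a=\Psi_{k,i}u,\qquad a'=\Psi_{k,j}u,\qquad\ell=\ell_{ij}.$$
Both $u$ and $a$ are within $C\delta_k$ of $z_{\mathbf i}\in Z$. So (3.6) and (3.7) give $\|Ga-Gu-\delta_kJ\xi_i\|\le Cr^2\delta_k$. Using (3.4) and (3.7), we obtain
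$$D(a,a')=D(u,a')-D(u,a)+\langle Ga-Gu,a'-a\rangle\ge\delta_k^2(\ell^2-Cr^2)$$
and $\|a'-a\|\le C\delta_k(\ell+r^2)$. By (3.8), both $\Delta(a,y)$ and $\Delta(a',y')$ are at most $Cr\delta_k$. Lemma 2.5 now yields
$$D(y,y')\ge\delta_k^2(\ell^2-Cr\ell-Cr^2).$$
Since $r\le c_1\ell$, this is nonnegative for a sufficiently small $c_1$ independent of $N$. The claim is proved.

*Step 4. Selection of a sequence.* Put $m_K=\lfloor N^K/(4K^2)\rfloor$. For $K=1,2,\dots$ in turn, select the first $m_K$ cylinders of level $K$ that meet $\mathcal Y$ and follow all cylinders already selected. No word of $\mathcal Y$ is skipped, and the selected cylinders have total measure at most $\sum1/(4K^2)<\frac12$. Hence the selection can always be continued.

List the associated pairs in order. By Step 3, they form a bounded chain. If $\delta_{K+1}<\varepsilon\le\delta_K$, then
$$\varepsilon^p\mathcal N_\varepsilon\ge\delta^pr^{p(K+1)}m_K .$$
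By (3.5), the right side tends to infinity with $K$. □

Theorems 3.1 and 3.2 prove (1.4). We now identify the operators that obey the quadratic law.

**Theorem 3.3.** *Let $\dim H\ge3$. Fix either scheme, standard parameters and, for (1.2), a starting point. The following are equivalent:*

(a) *there is $\Phi:H\to\mathbb R$ such that, for every nonempty closed convex $\Omega\subset H$, the solution of (1.3) is the unique minimizer of $\Phi$ on $\Omega$;*

(b) $\tau(G)=0$;

(c) *there is $C$ such that $V_2(x)\le CR$ for every problem;*

(d) *$V_2(x)<\infty$ for every problem;*

(e) *$\mathcal N_\varepsilon(x)=O(\varepsilon^{-p})$ as $\varepsilon\to0$, for every problem and every $p>2$.*

*If $\dim H=2$, then* (b)–(e) *always hold.*

*Proof.* Theorem 3.1(i) gives (b)⇒(c). The implications (c)⇒(d)⇒(e) are immediate, and Theorem 3.2 gives (e)⇒(b). These arguments also apply when $\dim H=2$, where (b) is automatic.

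Let $\dim H\ge3$ and assume (b). After a translation, Lemma 2.9 provides a function $\Phi$ on all of $H$. If $q$ solves (1.3), then (2.8) gives $\Phi(y)\ge\Phi(q)+c\|y-q\|^2$ for all $y\in\Omega$. So (a) holds.

Finally, suppose that (a) holds and $\tau(G)>0$. Take $\bar x$ and a plane as in (3.3). Put $\varphi=2\pi/m$ and $u_j=\bar x+\delta e^{\mathrm ij\varphi}$ for $0\le j\le m$. Then
$$D(u_j,u_{j+1})=\delta^2(\cos\varphi-1+\tau\sin\varphi)+o(\delta^2).$$
This is positive for all $j$ if we take first $m$ large and then $\delta$ small. Thus $u_j$ solves (1.3) on the segment $[u_j,u_{j+1}]$. By (a),
$$\Phi(u_0)<\Phi(u_1)<\dots<\Phi(u_m)=\Phi(u_0),$$
a contradiction. □

**Corollary 3.4.** *Let $\dim H\ge3$ and let $f$ be affine. The conditions of Theorem 3.3 hold if and only if the linear part of $f$ is self-adjoint.*

*Proof.* Let $J$ be the linear part of $G$. If $J$ is self-adjoint, then $\tau(G)=0$. Otherwise choose $v,w$ with $\langle Jv,w\rangle\ne\langle Jw,v\rangle$, and a three-dimensional subspace $E$ containing them. Since $G_E$ is onto, there is $x\in E$ for which $G_Ex$ is nonzero and orthogonal to $v,w$. By continuity, (2.1) with $\tau=0$ fails on a neighbourhood of $x$ in $E$. □

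**Remark 3.5.** Let $B=I$ and $\gamma=1$.

(1) On $\mathbb R^3$, the contraction $f(t_1,t_2,t_3)=\beta(t_2,-t_1,0)$ gives $\tau(G)=\beta$. Hence $2+c_0\beta\le p(G)\le4$. An arbitrarily small rotational term therefore changes the exponent, already in dimension three.

(2) Condition (a) is strictly weaker than the requirement that $f$ be a gradient. For a unit vector $u_0$, let $f(x)=\frac14\langle x,u_0\rangle x/\|x\|$ and $f(0)=0$. This is a contraction with coefficient $\frac12$, and its derivative is not symmetric at nonzero points orthogonal to $u_0$. However, $Gx$ is a positive multiple of $x$, so (a) holds with $\Phi(x)=\|x\|$.

**Remark 3.6.** Theorem 3.2 applies to all the parameters allowed in Theorems 3.1 and 3.2 of [12], normalized by $\alpha_n\|B\|\le1$. Thus, when $\tau(G)>0$, no fixed choice of those parameters restores the quadratic law. The upper bounds are proved only for standard parameters, which exclude $\alpha_n=\alpha_1/n$ in (1.2). For $\tau(G)>0$, (1.4) determines $p(G)-2$ up to factors depending on $\kappa$. We do not determine its exact value.
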